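# Territory division without shadow prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of dividing a planar territory into $n$ sub-regions of prescribed masses when the boundary between each pair of agents must be chosen from a prescribed family of curves. Linear programming duality solves this problem when the curves are the level sets of the differences of $n$ utility functions. We show that utilities are not needed. If the curves are graphs in a common coordinate system and satisfy an order condition on each triple of agents, then a solution exists. It is unique if the territory is convex with respect to the curves, the density is positive, and any two curves meet finitely often.

As an application, we construct power diagrams with geodesically convex cells on every simple Riemannian disc. We deduce that every convex region of such a surface can be divided into any number of convex pieces of equal area and equal perimeter. To our knowledge, this was previously known only in constant curvature. We also divide any simple polygon into relatively convex districts of equal population and equal workload, where the workload need only be continuous with respect to area. Finally, we show that shadow prices cannot produce these diagrams: smooth utilities for four agents, with gradients in general position, give geodesic boundaries only where the curvature is constant.

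## 1 Introduction

A planner who draws districts usually has two requirements: each district must contain the right amount of population, and its boundary must have an acceptable shape. The standard way to meet both is indirect. Given a region $R$, a probability density $f(\cdot)$, and positive quotas $q_i$ that sum to 1, one selects utility densities $u_i(\cdot)$ and solves

$$\underset{R_1,\dots,R_n}{\text{maximize}}\ \sum_{i=1}^n\iint_{R_i}f(x)u_i(x)\,dA\qquad \text{s.t.}\qquad \iint_{R_i}f(x)\,dA=q_i\quad\forall i \tag{1}$$

over all partitions of $R$. Carlsson, Carlsson, and Devulapalli [9] show that the optimal boundary between $R_i$ and $R_j$ is a level curve of $u_i-u_j$, at a level set by the agents' shadow prices. For a max-min objective they obtain level curves of $u_i/u_j$.

In several of their applications, the utilities are chosen for the shapes that they produce. This suggests prescribing the shapes directly. Suppose that each pair of agents is given a one-parameter family of curves $\mathcal F_{ij}$. Our problem is to

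$$\begin{aligned}&\text{find a partition } R_1,\dots,R_n \text{ of } R \quad\text{s.t.}\\ &\qquad\iint_{R_i}f(x)\,dA=q_i\quad\forall i,\\ &\qquad\text{some curve of }\mathcal F_{ij}\text{ has } R_i\text{ below it and }R_j\text{ above it}\quad\forall i<j.\end{aligned}\tag{2}$$

Duality solves (2) when all $\binom n2$ families come from $n$ functions, a property that a small perturbation can destroy. Without it, there is no evident objective to optimize. Choosing one curve from each family does give disjoint regions, but these generally leave gaps.

In this paper we show that the identity $u_i-u_k=(u_i-u_j)+(u_j-u_k)$ can be replaced by an inequality. We assume that the curves are graphs, and that for $i<j<k$

$$\text{the steepness of }\mathcal F_{ik}\text{ is strictly between those of }\mathcal F_{ij}\text{ and }\mathcal F_{jk},$$

unless all three families coincide. Then (2) has a solution (Theorem 1). The solution is unique when $R$ is convex with respect to the curves, $f$ is positive, and two curves meet finitely often. We prove existence in Section 4 and uniqueness in Section 5.

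Section 6 applies this result to *simple surfaces*, which are Riemannian discs with strictly convex boundary and unique, smoothly varying geodesics. We obtain geodesically convex partitions with prescribed masses that depend continuously on $n$ sites (Theorem 8). We use them to balance mass together with any continuous workload, such as perimeter, for every $n$ (Theorem 9). We extend this to simple polygons for workloads that are continuous with respect to area (Corollary 10). Section 7 shows that smooth utilities for four agents in general position give geodesic boundaries only in constant curvature.

### Related work

Partitions with prescribed masses are constructed from additive weights in [4] for squared distance, in [3] for distance, in [9, 13] for general costs, and in [18] on Riemannian manifolds. All of these start from a cost function. Abstract Voronoi diagrams [21] start from curves, but they fix one bisector for each pair and do not control masses.

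The closest results that we know of without a cost function concern rectangular layouts with prescribed areas [11, 12, 25] and convex tilings whose edges move parallel to themselves [20]. These treat straight edges within a given combinatorial structure. In (2) the edges may be curved and the adjacencies are unknown. For straight lines, our order condition is that of the allowable sequences of Goodman and Pollack [14]. Our theorem does not contain the results on rectangular layouts, whose T-junctions violate strictness, nor does it cover closed curves such as the Apollonian circles of [9].

Nandakumar and Ramana Rao [22] asked whether a convex polygon can be cut into $n$ convex pieces of equal area and equal perimeter. This was proved for $n=3$ in [5], for prime powers in [7, 19], and for all $n$ by Akopyan, Avvakumov, and Karasev [1]. The proofs in [1, 7, 19] use power diagrams, which are also available on the sphere and in the hyperbolic plane. In Section 6.2 we follow the topological argument of [1]. Our contribution there is the family of partitions to which it is applied.

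We borrow three further ideas. Inserting a cell by tracing its boundary is the method of Green and Sibson [16] for Voronoi diagrams. Our uniqueness statement is modelled on Alexandrov's theorem for convex polyhedra [2], and its combinatorial step is a form of the discrete Poincaré–Hopf principle [15]. Continuing curved chords by straight rays goes back to Hilbert [17].

### Notational conventions

Points of the plane are written $x,z,w$, and coordinates are written $(t,y)$. We identify a function of $t$ with its graph. A *region* is a nonempty compact set that is the closure of its interior. A *partition* of a region $R$ is a collection of regions with disjoint interiors whose union is $R$. We write $\Omega$ for the interior of $R$.

## 2 Applications

We first describe some settings in which problem (2) arises.

**Power diagrams** Given sites $p_1,\dots,p_n$, let $\mathcal F_{ij}$ consist of the lines perpendicular to $p_i-p_j$. Problem (2) is then solved by the power diagram of [4]. If no three sites are collinear, our hypothesis continues to hold when the $\binom n2$ directions are turned independently through small angles, although the new directions will generally not come from any sites.

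**Curved terrain** On a surface, the natural notion of a convex district is one that contains the shortest path between any two of its points. Taking $u_i$ to be minus the squared geodesic distance to $p_i$ does not generally achieve this, because the resulting boundaries are not geodesics. In (2) we can take each $\mathcal F_{ij}$ to be a family of geodesics.

**Equal area and equal perimeter** The known solutions of this problem vary the sites of an equal-area power diagram until the perimeters agree. They require a convex partition that depends continuously on the sites and is permuted when the sites are permuted. Both properties will follow from uniqueness in (2).

**Districts for facilities and vehicles** Carlsson [8] divides a simple polygon into relatively convex districts that balance two measures, one of which approximates the length of a vehicle's tour. Exact workloads are usually not measures. Two examples are the cost $\min_p\iint_{R_i}f(x)\,d(x,p)\,dA$ of the best facility for a district, and the expected length of a shortest tour of a Poisson sample of its customers. Our results balance either of these exactly.

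## 3 Sub-regions with prescribed boundaries

A *ruling* is a partition of $\mathbb R^2$ into graphs of continuous functions $\mathbb R\to\mathbb R$, which we call its *curves*. The *height* of a curve is its value at $t=0$. By monotonicity and Dini's theorem, a curve depends continuously on its height, locally uniformly in $t$, and it tends to $-\infty$ with its height.

We write $\mathcal F\prec\mathcal G$, and call $\mathcal G$ *steeper* than $\mathcal F$, if for every point $x$ the $\mathcal G$-curve through $x$ is strictly above the $\mathcal F$-curve through $x$ to the right of $x$, and strictly below it to the left. We write $\mathcal F\preceq\mathcal G$ if $\mathcal F\prec\mathcal G$ or $\mathcal F=\mathcal G$.

A system of rulings $\mathcal F_{ij}=\mathcal F_{ji}$ is *compatible* if for all $i<j<k$ we have

$$\mathcal F_{ij}\prec\mathcal F_{ik}\prec\mathcal F_{jk},\qquad\text{or}\qquad \mathcal F_{jk}\prec\mathcal F_{ik}\prec\mathcal F_{ij},\qquad\text{or}\qquad \mathcal F_{ij}=\mathcal F_{ik}=\mathcal F_{jk}.\tag{3}$$

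In particular, the rulings that involve any one agent are totally ordered by steepness, and two distinct curves from these rulings meet at most once.

For example, the solutions of $y'=v_{ij}(t,y)$ form a compatible system whenever the $v_{ij}$ are bounded Lipschitz functions and $v_{ik}$ is everywhere strictly between $v_{ij}$ and $v_{jk}$ for $i<j<k$.

We use three more terms.

- A partition *conforms* to the system if, for all $i<j$, some curve of $\mathcal F_{ij}$ has $R_i$ on or below it and $R_j$ on or above it.
- The region $R$ is *convex for the system* if it is a closed Jordan domain and, whenever a curve of the system passes through $x\in R$ and $w\in\Omega$, its arc from $x$ to $w$ lies in $\Omega\cup\{x\}$.
- The system is *tame* if any two distinct curves have finitely many common points in $R$. This is automatic for real-analytic curves.

**Theorem 1.** *Let a compatible system and a region $R$ be given. Let $\mu_1,\dots,\mu_n$ be finite Borel measures with support $R$ that vanish on every curve of the system.*

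*(a) For any $q_1,\dots,q_n>0$ there is a conforming partition of $R$ with*
$$\frac{\mu_1(R_1)}{q_1}=\dots=\frac{\mu_n(R_n)}{q_n}.$$

*(b) If the system is tame and $R$ is convex for it, then a conforming partition is determined by the numbers $\mu_1(R_1),\dots,\mu_n(R_n)$.*

Taking every $\mu_i$ to be $f\,dA$ gives existence and uniqueness for (2). Taking $\mu_i=f|u_i|\,dA$ and equal quotas in (a) gives a conforming partition with equal utilities, for integrable utility densities of one strict sign.

For $i<j$, let $g_{ji}(x)$ be the height of the curve of $\mathcal F_{ij}$ through $x$, and call that curve $L^{ij}_x$. Put $g_{ij}=-g_{ji}$ and $g_{ii}=0$. These functions are continuous. We say that sets $Q_1,\dots,Q_k$ are *separated* if

$$g_{ij}(x)\ge g_{ij}(z)\qquad\text{for all } x\in Q_i,\ z\in Q_j.$$

A partition conforms exactly when its regions are separated. In that case there are thresholds $\tau_{ij}=-\tau_{ji}$ with $g_{ij}\ge\tau_{ij}$ on $R_i$, and the interior of $R_i$ is

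$$U_i=\{x\in\Omega:\ g_{ij}(x)>\tau_{ij}\ \ \forall j\ne i\}.\tag{4}$$

The function $g_{ij}$ plays the role of $u_i-u_j$, and the next lemma takes the place of additivity.

**Lemma 2.** *If $g_{ij}(z)\ge g_{ij}(x)$ and $g_{jk}(z)\ge g_{jk}(x)$, then $g_{ik}(z)\ge g_{ik}(x)$. The conclusion is strict if either hypothesis is strict.*

*Proof.* This is trivial if two indices agree. Otherwise, call the three agents $a<b<c$. Let $d_{ab}$ be the signed vertical distance of $z$ above $L^{ab}_x$, and define $d_{ac}$ and $d_{bc}$ likewise. By (3), we have $d_{ac}=\alpha d_{ab}+(1-\alpha)d_{bc}$ for some $\alpha\in(0,1)$. Put $r_a=0$, $r_b=\alpha d_{ab}$, and $r_c=d_{ac}$. For any two of these agents, $g_{ij}(z)-g_{ij}(x)$ has the sign of $r_i-r_j$, and the claim follows. $\square$

## 4 Solving (2)

In this section we prove Theorem 1(a). We construct a continuous $(n-1)$-parameter family of diagrams that have no gaps. Its parameters replace the shadow prices.

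### 4.1 Inserting one agent

A *tiling* by agents $1,\dots,k-1$ is a separated family of closed, possibly empty, sets $Q_1,\dots,Q_{k-1}$ that cover $\mathbb R^2$. Write $I(x)=\{i:x\in Q_i\}$, so that $I(z)\subseteq I(x)$ for all $z$ near $x$.

A continuous function $\gamma$ is a *cut* for agent $k$ if for every $x\in\gamma$ there is some $i\in I(x)$ with $L^{ik}_x\le\gamma$ everywhere. At most one curve of each ruling can touch $\gamma$ from below. Hence a cut is the maximum of the at most $k-1$ curves from $\mathcal F_{1k},\dots,\mathcal F_{k-1,k}$ that do so.

**Lemma 3.** *Given a tiling by agents $1,\dots,k-1$, exactly one cut $\gamma$ passes through each point. The sets $Q_i\cap\{y\le\gamma\}$ for $i<k$, together with $\{y\ge\gamma\}$, form a tiling by agents $1,\dots,k$.*

*Proof.* We first show that, if $x\in Q_i$ and $z\in Q_j\cap L^{ik}_x$, then

$$\begin{aligned}\mathcal F_{ik}\preceq\mathcal F_{jk}&\quad\text{if } z\text{ is to the right of }x,\\ \mathcal F_{jk}\preceq\mathcal F_{ik}&\quad\text{if } z\text{ is to the left of }x.\end{aligned}\tag{5}$$

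Separation gives $g_{ji}(z)\ge g_{ji}(x)$, and we have $g_{ik}(z)=g_{ik}(x)$. Lemma 2 gives $g_{jk}(z)\ge g_{jk}(x)$, which says that $z$ is on or below $L^{jk}_x$. Since the two rulings are comparable, (5) follows.

*Existence.* From the given point $x_0$, move to the right along the steepest of the rulings $\mathcal F_{ik}$ with $i\in I(x_0)$. By (5), every agent encountered has a ruling at least as steep. The points that belong to an agent with a strictly steeper ruling form a closed set that misses $x_0$. At the first such point $x_1$, if there is one, switch to the steepest ruling available at $x_1$, and continue in the same way. There are finitely many switches. Proceed symmetrically to the left of $x_0$, using the least steep ruling each time.

The resulting graph $\gamma$ consists of finitely many arcs whose rulings are nondecreasing in steepness from left to right. For $x\in\gamma$ and $i\in I(x)$, the ruling $\mathcal F_{ik}$ is at least as steep as the arc just to the left of $x$, and at most as steep as the arc just to the right. Thus $g_{ki}$ is nondecreasing along $\gamma$ as we move away from $x$ in either direction, and so

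$$L^{ik}_x\le\gamma\qquad\text{for every } x\in\gamma\text{ and every } i\in I(x).\tag{6}$$

In particular, $\gamma$ is a cut.

*Uniqueness.* Let $\gamma'$ be any cut, and let $x\in\gamma'$. The curves whose maximum is $\gamma'$ meet pairwise at most once. On a short open arc to the right of $x$, therefore, exactly one of them touches $\gamma'$. Call its ruling $\mathcal F$.

For $z$ on this arc and near $x$, the definition of a cut gives $j\in I(z)\subseteq I(x)$ with $\mathcal F_{jk}=\mathcal F$. Since $x$ lies on $L^{jk}_z$ to the left of $z$, (5) shows that $\mathcal F$ is the steepest ruling available at $x$. So $\gamma'$ is determined just to the right of $x$, and symmetrically just to the left. The set on which two cuts agree is therefore both open and closed.

*Separation.* Let $x\in Q_i$ be on or below $\gamma$. It suffices to show that $L^{ik}_x\le\gamma$. If $x\in\gamma$, this is (6). Otherwise, suppose that $L^{ik}_x$ first meets $\gamma$ to the right of $x$ at the point $w$, and take $j\in I(w)$. By (5) and (6), we have $L^{ik}_x\le L^{jk}_w\le\gamma$ to the right of $w$. The left side is symmetric. $\square$

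### 4.2 Choosing the cuts

> **Algorithm 1:** InsertAgents.
>
> **Input:** A compatible system and a vector $\mathbf a=(a_2,\dots,a_n)$.
>
> **Output:** A tiling $Q_1(\mathbf a),\dots,Q_n(\mathbf a)$.
>
> 1. Set $Q_1:=\mathbb R^2$.
> 2. For $k=2,\dots,n$, trace the cut $\gamma_k$ through $(0,a_k)$. Set $Q_k:=\{y\ge\gamma_k\}$, and set $Q_i:=Q_i\cap\{y\le\gamma_k\}$ for all $i<k$.

**Lemma 4.** *Each $\gamma_k$ depends continuously on $\mathbf a$, locally uniformly in $t$.*

*Proof.* Let $\mathbf a^m\to\mathbf a$, and use induction on $k$. Just before step $k$, the set $Q_i$ is defined by $\gamma_i\le y\le\min_{i<l<k}\gamma_l$, where $\gamma_1=-\infty$. By the induction hypothesis, any limit of points of $Q_i^m$ lies in $Q_i$.

The cut $\gamma_k^m$ is a maximum of curves from $\mathcal F_{1k},\dots,\mathcal F_{k-1,k}$. Their heights lie in $[-\infty,a_k^m]$, where $-\infty$ denotes an absent curve, and the largest is $a_k^m$. Every subsequence therefore has a further subsequence along which these heights converge. Along it, $\gamma_k^m$ converges locally uniformly to a function $\gamma'$ with $\gamma'(0)=a_k$.

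Given $x\in\gamma'$, let $x^m\in\gamma^m_k$ have the same first coordinate. Some index $i$ satisfies $x^m\in Q^m_i$ and $L^{ik}_{x^m}\le\gamma_k^m$ infinitely often. In the limit, $x\in Q_i$ and $L^{ik}_x\le\gamma'$. Thus $\gamma'$ is a cut, and Lemma 3 gives $\gamma'=\gamma_k$. $\square$

*Proof of Theorem 1(a).* Put $m_i(\mathbf a)=\mu_i(Q_i(\mathbf a))$. The cuts are null sets, so each $m_i$ is continuous by Lemma 4 and dominated convergence. For $k=2,\dots,n$, define

$$E_k(\mathbf a)=q_k\sum_{i<k}m_i(\mathbf a)-m_k(\mathbf a)\sum_{i<k}q_i.$$

Choose $A$ larger than every value of every $|g_{ij}|$ on $R$. If $a_k=A$, then $\gamma_k$ lies above $R$, so $m_k=0$ and $E_k\ge0$. If $a_k=-A$, then $\gamma_k$ lies below $R$, so $m_i=0$ for all $i<k$ and $E_k\le0$.

By the Poincaré–Miranda theorem, the functions $E_k$ have a common zero in $[-A,A]^{n-1}$. At this zero, induction on $k$ shows that all the ratios $m_k/q_k$ are equal. They are positive, because some $Q_i$ contains a nonempty open subset of $\Omega$.

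Finally, choose thresholds $\tau_{ij}$ that separate the $Q_i$, and let $R_i$ be the closure of the set (4). The $R_i$ form a conforming partition, and $R_i$ differs from $Q_i\cap R$ only within finitely many curves. $\square$

*Remark 5.* Algorithm 1 traces at most $\binom n2$ arcs, and it reduces (2) to $n-1$ equations in $n-1$ unknowns. Unlike the dual problem of [9], this is not a convex program, and we do not claim that it can be solved in polynomial time.

## 5 Uniqueness

For problem (1), two diagrams can be compared by maximizing the difference of their dual potentials. Here there is no potential, but on each piece of the overlay of two diagrams we can still say which points are higher than others. Planarity then supplies a local extremum.

Throughout this section, the system is tame and $R$ is convex for it. We use the following fact twice.

(∗) *If a curve meets a connected open set $V$ in a connected set, then the part of $V$ strictly on either side of the curve is connected.*

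To see this, join two points on the same side by a path in $V$. Replace the portion between its first and last visits to the curve by an arc of the curve, and then shift the path vertically by a small amount.

**Lemma 6.** *(a) Every set of the form (4) is connected.*

*(b) Let $x\in R$, let $I$ be a set of agents, and let $j\notin I$. If the wedge $V=\{z: g_{ji}(z)>g_{ji}(x)\ \forall i\in I\}$ meets $\Omega$, then $x$ lies in the closure of $V\cap\Omega$.*

*Proof.* (a) Start with $\Omega$ and impose the inequalities one at a time. A curve involving agent $i$ meets $\Omega$ in an interval, and each inequality also holds on an interval of that curve. So (∗) applies at every step.

(b) The claim is clear if $\Omega\subseteq V$. Otherwise $\Omega$ contains a point $w\in\partial V$, and we may assume that $w\ne x$. Then $w$ lies on one of the curves through $x$ that define $V$, and the arc $(x,w]$ of that curve lies in $\Omega$. Distinct curves among these meet only at $x$, so every point of the arc has the same position relative to all of them as $w$ does. Hence the whole arc lies in the closure of $V$. $\square$

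Next, consider a finite plane graph whose bounded faces are bounded by cycles, and in which each edge is either *flat* or *directed*. A *class* is a connected component of the spanning subgraph of flat edges. A class is a *source* if it contains the head of no directed edge, and a *sink* if it contains the tail of none.

**Lemma 7.** *Suppose that every bounded face that has a directed edge has directed edges running in both rotational senses. Then some class is a source or a sink.*

*Proof.* Suppose not. Call a walk *ascending* if it uses directed edges only in the forward direction. From any vertex we can walk forward indefinitely, using infinitely many directed edges, and we can likewise walk backward. An ascending closed walk through a directed edge contains a simple ascending cycle through that edge. So there are simple ascending cycles with a directed edge. Let $C$ be one that encloses the fewest faces.

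Take a directed edge of $C$ and the adjacent face inside $C$. That face has a directed edge $e$ of the opposite sense. The edge $e$ cannot lie on $C$, so it is inside $C$.

Walk forward from the head of $e$. This walk must reach $C$, since otherwise it would repeat a directed edge and produce a cycle strictly inside $C$. The backward walk from the tail of $e$ reaches $C$ for the same reason. Stop both walks when they first reach $C$, and join their ends along $C$. The resulting closed walk contains a simple ascending cycle through $e$. That cycle encloses fewer faces than $C$, a contradiction. $\square$

*Proof of Theorem 1(b).* Let $(R_i)$ and $(R_i')$ be conforming partitions with $\mu_i(R_i)=\mu_i(R_i')$ for all $i$. Let $U_i$ and $U_i'$ be their interiors, as in (4).

*Step 1: the overlay.* By convexity and tameness, $\partial R$ and any finite set of curves, clipped to $\Omega$, form a finite plane graph. It is obtained from a cycle by adding paths with distinct endpoints, so its bounded faces are Jordan domains.

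It follows that each $U_i\cap U_j'$ has finitely many components, all of them Jordan domains. These components are the bounded faces of a plane graph $G$, namely the union of their boundaries. For a face $F\subseteq U_i\cap U_j'$, put $h_F=g_{ij}$. This function is either zero or strictly monotone in $y$, so it attains its extrema over $\overline F$ on $\partial F$. Subdivide $G$ so that they are attained at vertices.

*Step 2: directing the edges.* Direct each edge of $F$ towards the endpoint at which $h_F$ is larger, and call it flat if the two values agree.

This does not depend on the face. Indeed, suppose that the edge $xz$ also borders a face in $U_k\cap U_l'$. Then $x,z\in R_i\cap R_k$, so $g_{ik}(x)=g_{ik}(z)$, and similarly $g_{jl}(x)=g_{jl}(z)$. By Lemma 2, the functions $g_{ij}$ and $g_{kl}$ order $x$ and $z$ in the same way.

The increments of $h_F$ around $F$ sum to zero, so Lemma 7 applies. Exchanging the two partitions reverses every direction. We may therefore assume that some class $Z$ is a source.

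*Step 3: each $x\in Z$ minimizes $h_F$ over $\overline F$, for every face $F$ incident to $x$.* Suppose that a vertex $w$ of $F\subseteq U_i\cap U_j'$ has $h_F(w)<h_F(x)$, so that $i\ne j$. Walk from $x$ around $\partial F$ in each direction. Since $Z$ is a source, the first non-flat edge in each direction leads upward, say to the vertices $v$ and $v'$.

For $c$ slightly larger than $h_F(x)$, the points $x,v,w,v'$ occur in this cyclic order, and their values are alternately below and above $c$. The curve $\{g_{ij}=c\}$ meets each of $U_i$ and $U_j'$ in an interval, so it meets $F$ in a connected set. By (∗), both $F\cap\{h_F<c\}$ and $F\cap\{h_F>c\}$ are connected. We obtain disjoint paths across the Jordan domain $F$ from $x$ to $w$ and from $v$ to $v'$, which is impossible.

*Step 4: if $x\in Z\cap R_j'$, then $x\in R_j$.* Suppose not, and let $I=\{i:x\in R_i\}$. The wedge of Lemma 6(b) contains $U_j$. So the wedge contains a point $z$ of some face $F\subseteq U_i\cap U_l'$ incident to $x$.

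Here $i\in I$, so $g_{ji}(z)>g_{ji}(x)$. Also $g_{lj}(z)\ge g_{lj}(x)$, because $z\in R_l'$ and $x\in R_j'$. Lemma 2 gives $g_{li}(z)>g_{li}(x)$. This says that $h_F(z)<h_F(x)$, contradicting Step 3.

*Step 5: the partitions agree.* Let $x\in Z\cap R_j'$. By Step 4, some face contained in $U_j$ is incident to $x$. Let $F\subseteq U_j\cap U_l'$ be any such face. If $l\ne j$, then $g_{lj}(z)>g_{lj}(x)$ for $z\in F$, which again contradicts Step 3. Hence $F\subseteq U_j'$ and $h_F=0$, so all vertices of $F$ lie in $Z\cap R'_j$.

Since $R_j$ is connected by Lemma 6(a), this conclusion spreads through shared vertices to every face in $U_j$. Thus $R_j\subseteq R_j'$. The open set $U_j'\setminus R_j$ has $\mu_j$-measure zero, so it is empty. Therefore $R_j=R_j'$, and all vertices of $R_j'$ lie in $Z$.

The same argument now applies to every $R_k'$ that meets $R_j'$. Since $R$ is connected, it reaches all the agents. $\square$

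Some hypothesis on the territory is necessary in (b). Take sites at the center and the vertices of an equilateral triangle, and turn the three boundary directions between outer agents through the same small angle. Give the central agent a centered triangle of inradius $r$, and draw rays from its vertices in the turned directions. As $r$ changes, the rays shift sideways. On a territory consisting of a small central disc and a large concentric annulus, symmetry keeps all four areas constant while the partition changes. This cannot happen in problem (1), whose solution is unique on every territory when ties have measure zero.

## 6 Applications revisited

### 6.1 Power diagrams on curved terrain

A *simple surface* $M$ is a closed disc with a smooth Riemannian metric and strictly convex boundary, in which any two points are joined by a unique geodesic that depends smoothly on them [23]. Every disc with nonpositive curvature and strictly convex boundary is simple.

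A *convex body* is a compact subset of $M$ with nonempty interior that contains the geodesic between any two of its points. Let $\mathcal K$ be the space of convex bodies with the Hausdorff metric. We use two standard facts.

- The geodesic from $x\in K$ to an interior point $w$ of $K$ lies in the interior, except possibly at $x$, because the geodesics from $x$ to points near $w$ fill an open cone. Polar coordinates at $w$ then show that $K$ is a closed Jordan domain with null boundary.
- If $K^m\to K$ in $\mathcal K$, then each interior point of $K$ eventually lies in $K^m$, as one sees by surrounding it with a geodesic triangle. Hence the indicator functions converge almost everywhere.

Identify $M$ with the closed unit disc by a diffeomorphism. For each straight line that meets the open disc, replace its chord by the geodesic of $M$ with the same endpoints. Leave the other lines unchanged, and call the resulting curves *pseudolines*.

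Two distinct geodesic chords meet at most once, and they meet in the open disc exactly when their endpoints interlace. Consequently, pseudolines obtained from non-parallel lines meet exactly once, and those obtained from distinct parallel lines are disjoint. Each parallel family covers the plane, because its chords sweep continuously across $M$.

For a unit vector $\theta$, let $H_\theta(x)$ be the number $c$ such that $x$ lies on the pseudoline obtained from $\{z:\theta\cdot z=c\}$. The function $H_\theta(x)$ is locally bounded, and it has a closed graph because geodesics depend continuously on their endpoints. It is therefore jointly continuous in $\theta$ and $x$.

**Theorem 8.** *Let $M$ be a simple surface, let $\mu=f\,dA$ with $f$ positive and integrable, and let $K\in\mathcal K$. Let $p_1,\dots,p_n\in\mathbb R^2$ be distinct, put $\theta_{ij}=(p_i-p_j)/\|p_i-p_j\|$, and let the quotas $q_i>0$ sum to 1. Then there is a unique partition of $K$ such that*

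$$\mu(K_i)=q_i\,\mu(K)\qquad\text{and}\qquad \min_{K_i}H_{\theta_{ij}}\ge\max_{K_j}H_{\theta_{ij}}\quad\forall i\ne j.$$

*Its cells are convex bodies. They depend continuously on $K$, on the sites, on the quotas, and on $f\in L^1$.*

*Proof.* Choose an orthonormal basis $e_1,e_2$ for which the numbers $e_2\cdot p_i$ are distinct, and label the agents in increasing order of these numbers. The map $(H_{e_1},H_{e_2})$ is a continuous bijection of the plane that agrees with Cartesian coordinates outside the disc. It is thus a homeomorphism, and we use it as our coordinate system.

In these coordinates, each non-vertical parallel family of pseudolines is a ruling. Curves from two such rulings meet exactly once, and far from the disc they are straight lines. The rulings are therefore ordered by their Euclidean slopes.

Let $\mathcal F_{ij}$ be the family with normal $\theta_{ij}$. For $i<j<k$, the identity $p_k-p_i=(p_k-p_j)+(p_j-p_i)$ shows that the slope of $\mathcal F_{ik}$ is an average of the other two slopes with positive weights. This gives (3). The system is tame, $K$ is convex for it, and $\mu$ vanishes on its curves. Theorem 1 now gives existence and uniqueness.

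Each set $M\cap\{H_\theta\ge c\}$ is convex, since a geodesic cannot leave a chord and return to it. The set

$$K\cap\bigcap_{j\ne i}\{H_{\theta_{ij}}\ge\tau_{ij}\}\tag{7}$$

is therefore a convex body with the same interior as $K_i$, and so it equals $K_i$.

For continuity, take a convergent sequence of data. The thresholds lie in $[-1,1]$, so we may pass to a subsequence along which they converge. Let $\widehat K_i$ be the sets (7) for the limiting data and thresholds. Away from $\partial K$ and the limiting chords, the indicator function of $K_i^m$ converges to that of $\widehat K_i$. The $\widehat K_i$ thus have the prescribed masses and cover $K$, so uniqueness gives $\widehat K_i=K_i$.

Every limit of points of $K^m_i$ lies in $K_i$, and every interior point of $K_i$ eventually lies in $K_i^m$. Hence $K_i^m\to K_i$. $\square$

When $M$ is the Euclidean disc, uniqueness identifies this partition with the usual power diagram.

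### 6.2 Balancing mass and workload

**Theorem 9.** *Let $M$ be a simple surface, let $\mu=f\,dA$ with $f$ positive and integrable, and let $W:\mathcal K\to\mathbb R$ be continuous. For every $n$, every convex body in $M$ has a partition into $n$ convex bodies with equal values of $\mu$ and equal values of $W$. In particular, it has a partition into $n$ convex bodies of equal area and equal perimeter.*

We need one published fact. Let $r$ be prime, let $X_r$ be the space of $r$-tuples of distinct points of the plane, and let $\mathbb Z_r$ act on it by cyclic shifts. Then the natural map

$$H^d(\mathbb Z_r;\mathbb F_r)\longrightarrow H^d(X_r/\mathbb Z_r;\mathbb F_r)$$

is injective for $d\le r-1$ [6, 10].

The representation $V=\{v\in\mathbb R^r:\sum_i v_i=0\}$ has a nonzero Euler class in $H^{r-1}(\mathbb Z_r;\mathbb F_r)$. By the cited fact, this class remains nonzero over $X_r$. It is detected by a compactly supported cycle, so it remains nonzero over some compact invariant set $C\subset X_r$.

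It follows that *the constant maps $\mathbf 1=(1,\dots,1)$ and $-\mathbf 1$ from $C$ to $\mathbb R^r\setminus\{0\}$ are not equivariantly homotopic.* Indeed, the unit sphere of $\mathbb R^r$ is equivariantly $V\cup\{\infty\}$, with the directions $\pm\mathbf 1$ corresponding to $0$ and $\infty$. The equivariant Thom class pulls back to the Euler class under one map and to zero under the other.

*Proof of Theorem 9.* We use the induction of [1]. After composing $W$ with an increasing function, we may assume that $|W|<1$. Call a continuous function $\varphi:\mathcal K\times[-1,1]\to\mathbb R$ a *certificate for $n$* if

- $\varphi(K,-1)<0<\varphi(K,1)$ for all $K$, and
- whenever $\varphi(K,s)=0$, the body $K$ has a partition into $n$ convex bodies of equal mass, each with $W=s$.

By the intermediate value theorem, it suffices to find a certificate for each $n$. For $n=1$ we take $s-W(K)$. Given a certificate $\varphi$ for $n$ and a prime $r$, we construct one for $rn$.

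For $\mathbf p\in C$, let $K_1(\mathbf p),\dots,K_r(\mathbf p)$ be the partition of Theorem 8 with equal quotas, and put

$$\Phi_{K,s}(\mathbf p)=\big(\varphi(K_1(\mathbf p),s),\dots,\varphi(K_r(\mathbf p),s)\big).$$

This is jointly continuous in $(K,s,\mathbf p)$. It is equivariant in $\mathbf p$ by uniqueness.

Let $Z$ be the set of pairs $(K,s)$ for which $\Phi_{K,s}$ has a zero. Since $C$ is compact, $Z$ is closed. Outside $Z$, the equivariant homotopy class of $\Phi_{K,s}:C\to\mathbb R^r\setminus\{0\}$ is locally constant. Define

$$\psi(K,s)=\pm\min\{1,\operatorname{dist}((K,s),Z)\},$$

with the plus sign exactly when that class contains the constant map $\mathbf 1$. Then $\psi$ is continuous and vanishes precisely on $Z$.

All coordinates of $\Phi_{K,1}$ are positive, so $\psi(K,1)>0$. All coordinates of $\Phi_{K,-1}$ are negative, so this map is homotopic to $-\mathbf 1$, and $\psi(K,-1)<0$. If $\psi(K,s)=0$, then $K$ splits into $r$ bodies of equal mass, each of which splits into $n$ bodies of equal mass with $W=s$. Thus $\psi$ is a certificate for $rn$.

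It remains to check that perimeter is continuous on $\mathcal K$. By Crofton's formula [24], it is proportional to the Liouville measure of the geodesics that meet the body. If $K^m\to K$, then a geodesic that meets the interior of $K$ eventually meets $K^m$, and one that misses $K$ eventually misses $K^m$. The remaining geodesics support $K$ and form a null set. $\square$

Theorem 9 applies in particular to every convex body in a complete, simply connected surface of nonpositive curvature, since any geodesic ball containing the body is simple.

### 6.3 Districts in a simple polygon

A subset of a simple polygon $P$ is *relatively convex* if it contains the shortest path in $P$ between any two of its points.

**Corollary 10.** *Let $P$ be a simple polygon with a positive integrable density $f$. Let $W$ be defined on the measurable subsets of $P$ of positive area, and let it be continuous with respect to the area of the symmetric difference. For every $n$, the polygon $P$ is a union of $n$ closed, relatively convex sets that overlap in null sets and have equal mass and equal values of $W$.*

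*Proof.* Move the edges of $P$ slightly inward and round the corners. This gives smooth closed discs $P_m\subset P$ that exhaust the interior of $P$. Their shortest-path distances satisfy $d_{P_m}\le d_P+o(1)$, uniformly on $P_m$.

Let $\chi$ map $P_m$ conformally onto the unit disc. Give $P_m$ the metric $e^{2\phi}|dx|^2$, where $\phi=|\chi|^{2N}/m$. Since $\phi$ is subharmonic, the curvature is nonpositive. The outward normal derivative of $\phi$ on the boundary is $2N|\chi'|/m$, so the boundary is strictly convex when the integer $N$ is large. Thus $P_m$ is a simple surface, and its lengths exceed Euclidean lengths by a factor of at most $e^{1/m}$.

The function $W$ is continuous on the convex bodies of $P_m$. Apply Theorem 9 to $P_m$ with the original mass distribution, obtaining cells $R_i^m$. Pass to a subsequence along which they converge in the Hausdorff metric to sets $R_i$. These sets cover $P$.

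Geodesics of $P_m$ with convergent endpoints converge to the unique shortest path of $P$ between the limiting endpoints. Hence each $R_i$ is relatively convex.

By construction, any two cells of $P_m$ are separated by a geodesic chord. We may assume that these chords converge as well. A point that lies neither on $\partial P$ nor on a limiting chord belongs to exactly one $R_i$, and it eventually belongs only to $R_i^m$. The indicator functions therefore converge almost everywhere, and both equalities pass to the limit. $\square$

The facility cost and the expected tour length of Section 2 both satisfy the hypothesis on $W$. Perimeter does not, and we make no claim about it for non-convex polygons.

## 7 When shadow prices give geodesic boundaries

We finish by showing that the partitions of Theorem 8 cannot in general be obtained from (1) with smooth utilities. The result is a finite analogue of Beltrami's theorem that a surface whose geodesics can be mapped to straight lines has constant curvature. It applies to the ratio curves of [9] after replacing $u_i$ by $\log|u_i|$.

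**Theorem 11.** *Let $u_0,\dots,u_3$ be smooth functions near a point $x$ of a Riemannian surface. Suppose that no three of the gradients $\nabla u_i(x)$ lie on a line, and that the level curves of every $u_i-u_j$ with $i\ne j$ are geodesics. Then the Gaussian curvature $\kappa$ is constant near $x$.*

*If the metric is Euclidean, then near $x$, up to adding the same function to every $u_i$, either $u_i=\ell_i/\ell$ or $u_i=c\log\ell_i$. Here $\ell$ and the $\ell_i$ are affine functions, and $c$ is a nonzero constant.*

*Proof.* Subtract $u_0$ from every $u_i$, and work in a small disc about $x$ on which the gradients remain in general position.

If the level curves of a function are geodesics, then its Hessian, viewed as a quadratic form, vanishes on the kernel of its differential. So $\nabla^2u_a=\alpha_a\,du_a$ for $a=1,2,3$, where the $\alpha_a$ are smooth 1-forms and products are symmetric. Applying the same fact to $u_a-u_b$ gives

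$$\alpha_a-\alpha_b=s_{ab}(du_a-du_b).$$

Sum this over the pairs $12$, $23$, $31$. Since $du_1,du_2,du_3$ are affinely independent, the three coefficients $s_{ab}$ equal a single function $s$. Hence there is a 1-form $\beta$ such that each $v\in\{u_1,u_2,u_3\}$ satisfies

$$v_{ij}=s\,v_iv_j+\beta_iv_j+\beta_jv_i.\tag{8}$$

Here and below, subscripts denote components and covariant derivatives in an orthonormal frame.

The Ricci identity reads $v_{ijk}-v_{ikj}=\kappa(\delta_{ik}v_j-\delta_{ij}v_k)$. Put $B_{ik}=\beta_{ik}-\beta_i\beta_k-\kappa\delta_{ik}$. Differentiating (8), and using (8) again to eliminate second derivatives, we obtain

$$B_{i2}v_1-B_{i1}v_2=-(s_2v_1-s_1v_2+B_{12}-B_{21})\,v_i,\qquad i=1,2.\tag{9}$$

Thus the three gradients are eigenvectors of the matrix

$$\begin{pmatrix}B_{12}&-B_{11}\\ B_{22}&-B_{21}\end{pmatrix}.$$

They are pairwise linearly independent, so the matrix is scalar. That is, $B_{11}=B_{22}=0$ and $B_{12}=-B_{21}=:b$. Equation (9) then says that $s_2v_1-s_1v_2+3b=0$ at three affinely independent gradients. Hence $s$ is constant and $B=0$.

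It follows that $\nabla\beta$ is symmetric, so $\beta=-d\log\ell$ for some positive function $\ell$. The equation $B=0$ becomes $\ell_{ij}=-\kappa\ell\,\delta_{ij}$. Applying the Ricci identity to $\ell$ gives $\ell\,d\kappa=0$, so $\kappa$ is constant.

Finally, suppose that $\kappa=0$. Then $\ell$ is affine. If $s=0$, equation (8) shows that each $\ell u_a$ has zero Hessian. If $s\ne0$, it shows the same for each $\ell e^{-su_a}$. These are the two stated forms. $\square$

In the Euclidean plane, these two forms are the difference rule and the ratio rule of [9] with affine utilities, up to a projective change of coordinates. Where the curvature is not locally constant, neither rule gives geodesic boundaries for four agents with smooth utilities in general position, whereas Theorem 8 gives them on every simple surface and for any number of agents.

## References

[1] A. Akopyan, S. Avvakumov, and R. Karasev. Convex fair partitions into an arbitrary number of pieces. arXiv:1804.03057.

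[2] A. D. Alexandrov. *Convex Polyhedra*. Springer, 2005.

[3] B. Aronov, P. Carmi, and M. J. Katz. Minimum-cost load-balancing partitions. *Algorithmica*, 54, 2009.

[4] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

[5] I. Bárány, P. Blagojević, and A. Szűcs. Equipartitioning by a convex 3-fan. *Advances in Mathematics*, 223, 2010.

[6] P. V. M. Blagojević, W. Lück, and G. M. Ziegler. Equivariant topology of configuration spaces. *Journal of Topology*, 8, 2015.

[7] P. V. M. Blagojević and G. M. Ziegler. Convex equipartitions via equivariant obstruction theory. *Israel Journal of Mathematics*, 200, 2014.

[8] J. G. Carlsson. Dividing a territory among several vehicles. *INFORMS Journal on Computing*, 24, 2012.

[9] J. G. Carlsson, E. Carlsson, and R. Devulapalli. Shadow prices in territory division. Manuscript, September 2013.

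[10] F. Cohen and E. L. Lusk. Configuration-like spaces and the Borsuk–Ulam theorem. *Proceedings of the American Mathematical Society*, 56, 1976.

[11] D. Eppstein, E. Mumford, B. Speckmann, and K. Verbeek. Area-universal and constrained rectangular layouts. *SIAM Journal on Computing*, 41, 2012.

[12] S. Felsner. Exploiting air-pressure to map floorplans on point sets. *Journal of Graph Algorithms and Applications*, 18, 2014.

[13] D. Geiß, R. Klein, R. Penninger, and G. Rote. Optimally solving a transportation problem using Voronoi diagrams. *Computational Geometry*, 46, 2013.

[14] J. E. Goodman and R. Pollack. Semispaces of configurations, cell complexes of arrangements. *Journal of Combinatorial Theory, Series A*, 37, 1984.

[15] S. J. Gortler, C. Gotsman, and D. Thurston. Discrete one-forms on meshes and applications to 3D mesh parameterization. *Computer Aided Geometric Design*, 23, 2006.

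[16] P. J. Green and R. Sibson. Computing Dirichlet tessellations in the plane. *The Computer Journal*, 21, 1978.

[17] D. Hilbert. *Grundlagen der Geometrie*. Teubner, 1899.

[18] M. Huesmann. Optimal transport and tessellation. arXiv:0908.0442.

[19] R. Karasev, A. Hubard, and B. Aronov. Convex equipartitions: the spicy chicken theorem. *Geometriae Dedicata*, 170, 2014.

[20] R. Kenyon. Families of convex tilings. Preprint, 2021.

[21] R. Klein. *Concrete and Abstract Voronoi Diagrams*. Springer, 1989.

[22] R. Nandakumar and N. Ramana Rao. Fair partitions of polygons: an elementary introduction. *Proceedings of the Indian Academy of Sciences (Mathematical Sciences)*, 122, 2012.

[23] G. P. Paternain, M. Salo, and G. Uhlmann. *Geometric Inverse Problems*. Cambridge University Press, 2023.

[24] L. A. Santaló. *Integral Geometry and Geometric Probability*. Addison-Wesley, 1976.

[25] S. Wimer, I. Koren, and I. Cederbaum. Floorplans, planar graphs, and layouts. *IEEE Transactions on Circuits and Systems*, 35, 1988.
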